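# Three Rounds Suffice for PAC Production of Any Partial Order under SST

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of placing $n$ items in the $n$ slots of a given partial order, using actively chosen noisy comparisons, so that no item sits above one that beats it by a margin of at least $\epsilon$. Top-$k$ identification, sorted top-$k$, ranking and heap construction are special cases. Comparisons are requested in rounds and satisfy strong stochastic transitivity (SST). No triangle inequality or minimum gap is assumed.

Agarwal, Khanna and Patil (2022) showed that three rounds give nearly optimal query complexity for top-$k$ identification. We prove this for *every* partial order. If the order has $m$ comparable pairs, a randomized 3-round algorithm succeeds with probability $1-\delta$ using $m\epsilon^{-2}\,\mathrm{polylog}(n/\delta)$ comparisons. For the same order, when $\epsilon\le 1/4$ and $\delta\le 1/20$, every algorithm needs $\Omega(m/(\epsilon^2\log n))$ comparisons, however many rounds it uses. Two rounds are known not to suffice, even for finding the maximum. The proof rests on a structural theorem: every partial order has a linear extension in which all intervals contain few comparable pairs.

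## 1 INTRODUCTION

Many uses of pairwise comparisons call for a partial arrangement of the items. One may want a shortlist, an ordered shortlist, groups with a leader each, or a hierarchy. Each goal is described by a partial order $Q$ on $n$ *slots*, to be filled with $n$ items. When feedback is slow, the number of rounds of interaction matters as much as the number of comparisons.

We work in the following model. Comparisons are independent, and item $i$ beats item $j$ with probability $\frac12+\Delta_{ij}$, where $\Delta_{ij}=-\Delta_{ji}$. The instance satisfies *SST* if there is an unknown total order $\succ$ with $\Delta_{ij}\ge0$ for $i\succ j$ and $\Delta_{hj}\ge\max\{\Delta_{hi},\Delta_{ij}\}$ for $h\succ i\succ j$. Equivalently,

$$i\succeq i'\ \text{ and }\ j'\succeq j\quad\Longrightarrow\quad \Delta_{ij}\ge\Delta_{i'j'}.\tag{1}$$

In each round an algorithm submits a batch of comparisons and then sees their outcomes. Its query complexity is its worst-case total number of comparisons.

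**Definition 1 (PAC production).** Let $Q$ be a partial order on $n$ slots. A pair $a>_Q b$ is a *relation*, and $m\ge1$ is the number of relations, including those implied by transitivity. A bijection $f$ from slots to items is *$\epsilon$-valid* if $\Delta_{f(a)f(b)}>-\epsilon$ for every relation $a>_Qb$. The $(\epsilon,\delta)$-PAC production problem is to output an $\epsilon$-valid bijection with probability at least $1-\delta$ on every SST instance.

When $k\le n/2$ slots lie above the other $n-k$, this is PAC top-$k$ identification. Agarwal et al. (2022) showed that its query complexity is $\tilde\Theta(nk)$ and that three rounds attain it. Their algorithm has a single boundary to find. A general target can have polynomially many levels, and slots of very different degrees at each level. This leads to the question studied here.

*Under SST, is there any target order for which many rounds are substantially more useful than three?*

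We show that there is none.

**Table 1: Overview of Results** (small constant $\epsilon,\delta$, and $k\le n/2$)

| Target | $m$ | Earlier results under SST | This paper |
|---|---|---|---|
| Top-$k$ | $k(n-k)$ | $\tilde O(nk)$ in 3 rounds | Recovered up to logarithms |
| Sorted top-$k$ | $\Theta(nk)$ | $\tilde O(nk)$ in 4 rounds (top-$k$, then all pairs) | $\tilde\Theta(nk)$ in 3 rounds |
| Binary heap | $\Theta(n\log n)$ | – | $\tilde\Theta(n)$ in 3 rounds |
| Any partial order | $m$ | – | $\tilde\Theta(m)$ in 3 rounds |

### 1.1 Summary of Key Contributions (Table 1)

1. **Lower Bound.** For every $Q$, $\epsilon\le1/4$ and $\delta\le1/20$, PAC production needs $\Omega(m/(\epsilon^2\log n))$ comparisons with unbounded adaptivity.
2. **Sparse Linear Extensions.** Every $Q$ has a linear extension in which relations are locally sparse at all locations and scales. In the middle half, an interval holding a $\rho$ fraction of the slots contains $\tilde O(\rho^2m+1)$ relations.
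3. **3-Round Algorithm.** Our main result is that every $Q$ can be produced in three rounds with $\tilde O(m/\epsilon^2)$ comparisons. This is optimal up to logarithmic factors for each individual $Q$.
4. **Exact Production.** With noiseless comparisons, every $Q$ can be produced exactly, with high probability, in three rounds and $\tilde O(m)$ comparisons. This is nearly optimal when $m=\tilde O(n)$ and no slot is isolated. We know of no earlier result of this generality, even without noise.

We have not optimized the logarithmic factors. For top-$k$ itself, those of Agarwal et al. (2022) are much smaller.

### 1.2 Overview of Challenges and Key Ideas

**Lower bound.** Agarwal et al. (2022) hide one separated pair among tied items. We hide two separated sets, with sizes chosen from the degree sequence of $Q$. An assignment made without detecting these sets fails with constant probability.

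**Theorem 1 (Informal).** *For small constant $\epsilon,\delta$, every target with $m$ relations requires $\tilde\Omega(m)$ comparisons under SST.*

**Sparse linear extensions.** A natural plan is to partition the items with pivots and cut a linear extension of $Q$ into matching intervals. The relations inside an interval are then left unresolved. A poor extension can put nearly all relations into one short interval, and we do not know in advance where the cuts will fall.

The entropy program of $Q$ gives a random path that descends through $Q$ during the time interval $[0,1)$ and spends the same expected time at every slot. Take two independent copies. If the first is above the second at time $t$, then by transitivity its whole past is above the whole future of the second. Relations therefore cannot concentrate at any interior time. We round this fractional object to a single extension.

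**Theorem 2 (Informal).** *Every partial order has a linear extension in which any $k$ consecutive slots at distance $p$ from the nearer end contain $\tilde O\big(\frac mn\cdot\frac{k^2}{k+p}+1\big)$ relations.*

**The 3-round algorithm.** Consider randomized quicksort with three outcomes: above the pivot, tied with it, and below it. We cannot afford to send every item down this tree in two rounds. By Theorem 2, however, few slots need an item from a deep node. We give the items random priorities and send the earlier items deeper. The first two rounds supply each node with as many items as its slots require.

The remaining obstacle is a set of items all tied with one pivot. Under SST such a set can hide widely separated pairs. We show that *one* such pair is enough to order the whole set, once its two items have been compared with the rest. We then prove that one of three things happens:

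- Separated pairs are rare, and a random assignment works.
- A separated pair has already been seen in round 2.
- Both items of a separated pair lie in a short list that can be compared with the whole set.

Round 3 prepares for all three cases at once.

**Theorem 3 (Informal).** *Under SST, every target with $m$ relations can be PAC-produced in three rounds with $\tilde O(m/\epsilon^2)$ comparisons.*

### 1.3 Related Work

Partial order production with noiseless comparisons was posed by Schönhage (1976). Yao (1989) determined its sequential complexity up to constant factors and a linear term. Cardinal et al. (2010) gave an efficient algorithm based on graph entropy, following Kahn and Kim (1995). We borrow their convex program and its representation by intervals. The dual solution we use is the one underlying the entropy splitting theorem of Csiszár et al. (1990). These works do not restrict the number of rounds.

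The parallel comparison model is due to Valiant (1975). It has been studied for particular targets, including sorting (Alon and Azar, 1988), selection (Bollobás and Brightwell, 1990) and heaps (Dietz, 1992). Braverman et al. (2016) gave a 3-round, $\tilde O(n)$-comparison algorithm for top-$k$, and Braverman et al. (2019) treated sorted top-$k$. Their multi-level samples of pivots are precursors of our priority scheme. Agarwal et al. (2017) and Cohen-Addad et al. (2020) studied limited adaptivity with noise. The guarantees in this line depend on exact comparisons or on a gap, which SST does not provide.

Under SST, Falahatgar et al. (2017) showed that PAC maximum selection takes linearly many comparisons while ranking takes quadratically many. Ren et al. (2020) solved PAC top-$k$ under an additional triangle inequality, using a three-way partition like ours. Their assumption lets the tied items be treated as interchangeable. The closest work is Agarwal et al. (2022). Lemma 4(a) below is their observation that a pivot's winner set can safely precede its complement. Lemma 4(b) is a noise-tolerant use of the classical fact that semiorders (Luce, 1956) contain no two unrelated two-element chains.

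## 2 LOWER BOUND FOR UNBOUNDED ADAPTIVITY

**Theorem 1.** *Let $Q$ have $n$ slots and $m\ge1$ relations. For $0<\epsilon\le1/4$ and $\delta\le1/20$, every algorithm for $(\epsilon,\delta)$-PAC production of $Q$ under SST has query complexity at least*
$$\frac{m}{400\,\epsilon^2(1+\ln n)}.$$

The proof is in Appendix B. If one slot of $Q$ lies above all others, then producing $Q$ includes finding the maximum. In two rounds this costs $\Omega(n^{4/3})$ comparisons even without noise (Alon and Azar, 1988; Braverman et al., 2019). Appendix B recalls the argument for algorithms that may err. Thus stars and heaps need three rounds to reach $\tilde O(m)$ comparisons.

## 3 SPARSE LINEAR EXTENSIONS

A *linear extension* numbers the slots $1,\dots,n$ so that $a>_Qb$ implies $a<b$. For an interval $I=\{p,\dots,q\}$, let $m(I)$ be the number of relations with both slots in $I$. Define
$$d=\frac mn,\qquad \sigma(I)=\min\{q,\;n-p+1\},\qquad \theta(I)=\frac{|I|}{\sigma(I)}.$$
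The quantity $\sigma(I)$ is $|I|$ plus the distance from $I$ to the nearer end. Both $\sigma$ and $\theta$ can only decrease on passing to a subinterval. For disjoint intervals,
$$\sum_I\theta(I)\le\sum_{x=1}^n\frac1{\min\{x,n-x+1\}}\le2(1+\ln n).\tag{2}$$

**Theorem 2.** *There is an absolute constant $C$ such that every partial order with $n$ slots and $m$ relations has a linear extension satisfying*
$$m(I)\le C\log^3(2n)\,\big(d\,|I|\,\theta(I)+1\big)\qquad\text{for every nonempty interval } I.$$

The dependence on location cannot be removed. For top-$k$ with $k\le n/2$, the first $q\ge2k$ slots always contain $k(q-k)=\Theta(dq)$ relations. The proof is in Appendix C.

## 4 A 3-ROUND ALGORITHM FOR $(\epsilon,\delta)$-PAC PRODUCTION

**Theorem 3.** *For every partial order $Q$ with $n$ slots and $m\ge 1$ relations, every $\epsilon\in(0,1/2]$ and every $\delta\in(0,1)$, there is a randomized algorithm for $(\epsilon,\delta)$-PAC production of $Q$ under SST with at most three rounds and query complexity*
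$$O\big(m\,\epsilon^{-2}\log^{c}(4n/\delta)\big).$$
*Here $c$ and the implied constant are absolute; the proof gives $c=37$.*

Noiseless comparisons satisfy SST. So do comparisons that are flipped independently with a fixed probability $p<1/2$, as in Feige et al. (1994). Taking $\epsilon=1/2-p$ gives the following.

**Corollary 1.** *If comparisons are flipped independently with a known fixed probability $p\in[0,1/2)$, every partial order with $m$ relations can be produced exactly, with probability $1-\delta$, in three rounds and $m\,\mathrm{polylog}(n/\delta)$ comparisons.*

We describe the algorithm here and analyze it in Appendix D. Isolated slots can be filled arbitrarily and removed, so assume $m\ge n/2$. Number the slots as in Theorem 2. This step uses no comparisons, and we make no claim about its running time. For a sufficiently large absolute constant $C_0$, set
$$\eta=\epsilon/10,\quad L=\lceil\log_2(4n/\delta)\rceil,\quad \ell=C_0L^3,\quad M=\ell^{10}m,\quad s=\sqrt M.$$

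To *test* a pair is to compare it $\lceil L/\eta^2\rceil$ times and record the empirical margin $\hat\Delta_{ij}=-\hat\Delta_{ji}$. A repeated test reuses the recorded value, and $\hat\Delta_{ii}=0$. To *order a set directly* is to test all its pairs and list it so that $i$ precedes $j$ whenever $\hat\Delta_{ij}\ge\eta$. If $s\ge n$, we order all items directly and fill the slots in that order. From now on assume $s<n$.

### 4.1 The Pivot Tree and the First Two Rounds

Rename the items $1,\dots,n$ in uniformly random order. The words "first" and "last" for members of a set refer to these names. For real $t$, write $[t]=\{1,\dots,\lfloor t\rfloor\}$. Put $\nu(X)=|X\cap[s]|$. Call a set $X$ *large* if $\nu(X)\ge\ell^6$, and *small* otherwise.

The *pivot tree* has root $[n]$. An internal node $X$ has as pivot its first member $z=z_X$. From left to right, its children are
$$X^+=\{i\in X:\hat\Delta_{iz}\ge\eta\},\quad X^0=\{i\in X:|\hat\Delta_{iz}|<\eta\},\quad X^-=\{i\in X:\hat\Delta_{iz}\le-\eta\}.$$
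Empty children are discarded. The child $X^0$ is called *flat*. A node is a leaf exactly when it is flat or small. The tree is defined as though all pairs had been tested, and the algorithm learns only some members of each node.

Let $\mathrm{Pre}(X)$ be the union of $X$ with all leaves to its left. Define $\mathrm{Suf}(X)$ in the same way on the right.

**Round 1** tests all pairs with $ij\le M$. This includes all pairs in $[s]$, so it reveals the shape of the tree, its pivots and all values $\nu(X)$.

For an item $i$, let $Y(i)$ be the deepest node containing $i$ such that $iz\le M$ for the pivots $z$ of all its proper ancestors. Put
$$w(i)=\min\big\{|\mathrm{Pre}(Y(i))\cap[i]|,\ |\mathrm{Suf}(Y(i))\cap[i]|\big\}\ge1.$$
All items in $[i]$ have been tested against those pivots, so $w(i)$ is known.

**Round 2** tests each $i$ against all items $j\le M/w(i)$.

For an internal node $X$, let $g_X$ be the minimum of $n$ and the values $M/w(z)$, where $z$ ranges over the pivots of $X$ and its ancestors. For each child $Y$ of $X$, the algorithm now knows the set $K_Y=Y\cap[g_X]$. Put $K_{\rm root}=[n]$. Call $X$ *complete* if $g_X=n$, and *incomplete* otherwise. Ancestors of complete nodes are complete.

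### 4.2 Allocating the Slots

The root receives the interval $I_{\rm root}$ of all slots. An internal node $X$ divides $I_X$ into consecutive intervals for its children, in left-to-right order.

- If $X$ is complete, each child $Y$ receives $|Y|$ slots. We set $O_Y=I_Y$.
- If $X$ is incomplete, children with $\nu(Y)<\nu(X)/\ell$ receive nothing. The others share $I_X$ in proportion to $\nu(Y)$, with each length rounded up or down. We let $O_Y$ consist of the slots of $I_Y$ that are comparable with another slot of $I_X$.

Put $O_{\rm root}=I_{\rm root}$. The set $O_Y$ holds the slots that must receive items of $Y$. We will prove that $|O_Y|\le|K_Y|$.

The *core* of a leaf $Y$ is the set of slots of $I_Y$ that are comparable with another slot of $I_Y$. It is contained in $O_Y$. Let $N_Y$ be its size, and let $R_Y$ consist of the first $N_Y$ members of $K_Y$.

### 4.3 The Third Round

Call a pair $(u,v)$ a *witness* if $\hat\Delta_{uv}\ge7\eta$. To *order $R$ by a witness* $(u,v)$ is to put $\{i\in R:\hat\Delta_{iv}\ge5\eta\}$ at the front and $\{j\in R:\hat\Delta_{uj}\ge5\eta\}$ at the back, with the other items in between. An assignment $f$ of a core *passes* if $\hat\Delta_{f(b)f(a)}<9\eta$ for all relations $a>_Qb$ in that core.

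> **Algorithm 1** A 3-round algorithm for PAC production of $Q$
>
> 1. Run rounds 1 and 2. Compute the sets $I_Y,O_Y,K_Y,R_Y$.
> 2. **Round 3 (in parallel over leaves $Y$ with nonempty core).** If $Y$ is small, test all pairs of $R_Y$. Otherwise do all of the following.
>    - (a) If a witness inside $R_Y$ has already been tested, choose one and test both its items against all of $R_Y$.
>    - (b) Test the first $\lceil\ell+4n/\sigma(I_Y)\rceil$ members of $R_Y$ (all of them, if there are fewer) against all of $R_Y$.
>    - (c) Draw $L$ independent uniform bijections from the core to $R_Y$. Test every pair that one of them places on a relation.
> 3. **Fill the cores.** For a small leaf, order $R_Y$ directly. For a large leaf, order $R_Y$ by a witness in $R_Y$ whose two items have both been tested against all of $R_Y$. Fill the core slots in the resulting order. If a large leaf has no such witness, use a bijection from (c) that passes.
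> 4. **Fill the other slots.** Visit the nodes from the leaves upward. At node $X$, fill the empty slots of $O_X$ with unused items of $K_X$.
>
> If a round would exceed $\ell^2M$ tests, or a step cannot be carried out, stop and output an arbitrary bijection.

## 5 CONCLUSION

Under SST, the number of comparable pairs determines the cost of producing any partial order, up to logarithmic factors and for small $\epsilon$ and $\delta$. Three rounds always attain that cost, and some targets need all three.

Several questions remain. The logarithmic gap between Theorems 1 and 3 is large. We do not know the 2-round complexity of a general target. Finally, Lemma 4 uses SST in an essential way. It is open whether Theorem 3 extends to the medium stochastic transitivity model studied by Falahatgar et al. (2018).

## References

Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*.

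Agarwal, A., Khanna, S., and Patil, P. (2022). PAC top-k identification under SST in limited rounds. In *AISTATS*.

Alon, N. and Azar, Y. (1988). Sorting, approximate sorting, and searching in rounds. *SIAM J. Discrete Math.*, 1(3).

Bollobás, B. and Brightwell, G. (1990). Parallel selection with high probability. *SIAM J. Discrete Math.*, 3(1).

Braverman, M., Mao, J., and Peres, Y. (2019). Sorted top-k in rounds. In *COLT*.

Braverman, M., Mao, J., and Weinberg, S. M. (2016). Parallel algorithms for select and partition with noisy comparisons. In *STOC*.

Cardinal, J., Fiorini, S., Joret, G., Jungers, R. M., and Munro, J. I. (2010). An efficient algorithm for partial order production. *SIAM J. Comput.*, 39(7).

Cohen-Addad, V., Mallmann-Trenn, F., and Mathieu, C. (2020). Instance-optimality in the noisy value-and comparison-model. In *SODA*.

Csiszár, I., Körner, J., Lovász, L., Marton, K., and Simonyi, G. (1990). Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10(1).

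Dietz, P. F. (1992). Heap construction in the parallel comparison tree model. In *SWAT*.

Falahatgar, M., Hao, Y., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. (2017). Maxing and ranking with few assumptions. In *NeurIPS*.

Falahatgar, M., Jain, A., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. (2018). The limits of maxing, ranking, and preference learning. In *ICML*.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.*, 23(5).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

Janson, S., Oleszkiewicz, K., and Ruciński, A. (2004). Upper tails for subgraph counts in random graphs. *Israel J. Math.*, 142.

Kahn, J. and Kim, J. H. (1995). Entropy and sorting. *J. Comput. Syst. Sci.*, 51(3).

Luce, R. D. (1956). Semiorders and a theory of utility discrimination. *Econometrica*, 24(2).

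Ren, W., Liu, J., and Shroff, N. (2020). The sample complexity of best-k items selection from pairwise comparisons. In *ICML*.

Schönhage, A. (1976). The production of partial orders. *Astérisque*, 38–39.

Valiant, L. G. (1975). Parallelism in comparison problems. *SIAM J. Comput.*, 4(3).

Yao, A. C. (1989). On the complexity of partial order productions. *SIAM J. Comput.*, 18(4).

---

# Supplementary Material

## A Concentration Inequalities

Let $Z$ have mean $\mu$ and be either a sum of independent Bernoulli variables or a hypergeometric variable. We use the Chernoff bounds
$$\Pr(Z\le\mu/2)\le e^{-\mu/8},\qquad \Pr(Z\ge2\mu+t)\le e^{-(\mu+t)/3}\quad(t\ge0).$$
The first implies $\Pr(Z\le\mu/2-t)\le e^{-t/4}$, because this event is empty unless $\mu\ge2t$.

We also use Hoeffding's inequality: an average of $r$ independent Bernoulli variables deviates from its mean by at least $\eta$ with probability at most $2e^{-2r\eta^2}$. See Hoeffding (1963), which also covers sampling without replacement.

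## B Proof of Theorem 1

*Proof.* For each slot, count the slots below it, and sort these counts as $D_1\ge\dots\ge D_n$. They sum to $m$, so some $k$ satisfies $kD_k\ge m/(1+\ln n)$. Put $D=D_k$, and fix $k$ slots that each lie above at least $D$ slots.

**The instances.** Independently, mark each item red with probability $1/(2D)$ and blue with probability $1/k$. Let $U$ be the red items, and let $V$ be the blue items that are not red. The instance $P^{U,V}$ has $\Delta_{uv}=\epsilon$ for $u\in U$ and $v\in V$, and all other pairs are tied. It satisfies SST with $U$ on top and $V$ at the bottom. Let $P^0$ be the instance in which all pairs are tied.

Fix a bijection $f$. With probability at least $1-e^{-1}$, one of the $k$ chosen slots holds a blue item. Pick such a slot using only the blue marks. With probability at least $\frac12(1-e^{-1/2})$, its item is not red and some slot below it holds a red item. Hence $f$ is invalid for $P^{U,V}$ with probability greater than $0.12$.

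**Indistinguishability.** Suppose an algorithm makes at most $q$ comparisons. Let $q_{ij}$ be its expected number of comparisons of $\{i,j\}$ under $P^0$. By the chain rule, the Kullback–Leibler divergence of its run under $P^0$ from its run under $P^{U,V}$ is
$$-\tfrac12\ln(1-4\epsilon^2)\sum_{u\in U,\,v\in V}q_{uv}\le3\epsilon^2\sum_{u\in U,\,v\in V}q_{uv}.$$
A fixed pair joins $U$ to $V$ with probability at most $1/(kD)$. So the average divergence is at most $3\epsilon^2q/(kD)$.

Under $P^0$ the output is independent of $(U,V)$. Pinsker's inequality and Jensen's inequality therefore show that the average failure probability on $P^{U,V}$ is at least
$$0.12-\sqrt{\frac{3\epsilon^2q}{2kD}}.$$
This is at most $1/20$ only if $q\ge kD/(400\epsilon^2)$. ∎

If strict preferences are required, add a small positive number to every $\Delta_{ij}$ with $i\succ j$ and let it tend to zero.

**The known 2-round bound.** Fix a deterministic 2-round algorithm for the maximum that uses $q$ noiseless comparisons, and draw the order uniformly. Let $T$ be the best $t=\lceil n^{2/3}\rceil$ items. Let $Z\subseteq T$ consist of those not compared with another member of $T$ in round 1.

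One of the best two items lies outside $Z$ with probability at most $2tq/\binom n2$. Now condition on $T$, the order outside $T$, and the relative order of $T\setminus Z$. This fixes the queries of round 2, and each pair in $Z$ is the best pair with probability $1/\binom t2$. So the best two items are compared with probability at most
$$2tq\Big/\binom n2+q\Big/\binom t2\le 20q/n^{4/3}.$$
When they are not compared, exchanging them leaves the run unchanged. Success probability $2/3$ thus requires $q\ge n^{4/3}/60$. By averaging, the same holds for randomized algorithms.

## C Proof of Theorem 2

We may assume $m\ge1$. The first lemma restates the optimality conditions of the entropy program (Kahn and Kim, 1995; Cardinal et al., 2010).

**Lemma 1.** *There are nonempty half-open intervals $J_a\subseteq[0,1)$, one for each slot, and a random map $\gamma:[0,1)\to Q$ such that:*

1. *If $a>_Qb$, then $J_a$ lies entirely to the left of $J_b$.*
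2. *If $t\le t'$, then $\gamma(t)\ge_Q\gamma(t')$.*
3. *For all $t$ and $a$, $\Pr(\gamma(t)=a)=\mathbf 1[t\in J_a]/(n|J_a|)$.*

*Proof.* Maximize $\sum_a\ln\omega_a$ over positive weights, subject to $\sum_{a\in\Gamma}\omega_a\le1$ for every chain $\Gamma$. A maximizer exists, and the constraints are linear. So there are multipliers $\pi_\Gamma\ge0$, supported on chains of weight exactly 1, with
$$1/\omega_a=\sum_{\Gamma\ni a}\pi_\Gamma .$$
Multiplying by $\omega_a$ and summing over $a$ gives $\sum_\Gamma\pi_\Gamma=n$.

Let $t_a$ be the largest weight of a chain strictly above $a$, with the empty chain allowed. Put $J_a=[t_a,t_a+\omega_a)$. These intervals lie in $[0,1)$ and satisfy property 1.

The intervals of a chain of weight 1 are disjoint and have total length 1, so they tile $[0,1)$. Choose $\Gamma$ with probability $\pi_\Gamma/n$, and let $\gamma(t)$ be the slot of $\Gamma$ whose interval contains $t$. Property 2 is immediate. Property 3 follows from $\Pr(a\in\Gamma)=1/(n\omega_a)$. ∎

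For a time interval $T=[\alpha,\beta)\subseteq[0,1)$, define
$$p_a(T)=\frac{|J_a\cap T|}{|J_a|},\qquad \mu(T)=\frac{m(\beta-\alpha)^2}{\beta(1-\alpha)}.$$

**Lemma 2.** *We have $\sum_ap_a(T)=n|T|$ and $\sum_{a>_Qb}p_a(T)p_b(T)\le\mu(T)$.*

*Proof.* By Lemma 1, $p_a(T)=n\int_T\Pr(\gamma(t)=a)\,dt$. This gives the first claim.

Let $\gamma'$ be an independent copy of $\gamma$, and set $F(x,y)=\Pr(\gamma(x)>_Q\gamma'(y))$. The second sum equals $n^2\iint_{T\times T}F$. Taking $T=[0,1)$ shows that the total integral of $F$ is $m/n^2$.

By transitivity, $F$ is nonincreasing in $x$ and nondecreasing in $y$. Its average on $T\times T$ is therefore at most its average on $[0,\beta)\times[\alpha,1)$. The latter is at most $m/(n^2\beta(1-\alpha))$. ∎

Independent uniform times in the intervals $J_a$ now give the desired bound in expectation. To obtain it for all intervals at once, we move the slots that land too close to many comparable slots.

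*Proof of Theorem 2.* Let $\lambda=100\lceil\log_2(2n)\rceil$. If $n\le\lambda$, then $m\le\lambda^2$ and any extension works. Otherwise choose a power of two $W$ with $\lambda\le n/W<2\lambda$, and divide $[0,1)$ into $W$ equal *windows*.

For each dyadic interval $D\subseteq[0,1)$ of length at least $1/W$, form $5D\cap[0,1)$, where $5D$ is the concentric interval five times as long. Let $\mathcal T$ be the resulting family. It has at most $2W$ members, each a union of windows. Each window lies in at most $5\log_2(2n)$ of them.

**The construction.** Write $a\sim b$ if $a$ and $b$ are distinct and comparable. Call $a$ *heavy for $T$* if $\sum_{b\sim a}p_b(T)>\mu(T)$. Lemma 2 gives
$$\sum_{a\text{ heavy for }T}p_a(T)\le2.\tag{3}$$
It also shows that a slot with $J_a\subseteq T$ is not heavy for $T$, since then $p_a(T)=1$.

Draw $x_a$ uniformly from $J_a$, independently for all $a$. Say that $a$ *moves* if $x_a$ lies in some $T\in\mathcal T$ for which $a$ is heavy. Let $y_a$ be the midpoint of $J_a$ if $a$ moves, and let $y_a=x_a$ otherwise. Number the slots by increasing $y_a$, breaking ties arbitrarily. Since $y_a\in J_a$, this is a linear extension.

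**The windows are evenly filled.** The expected number of $x$-values in a window is $n/W$. By (3), the expected number of these whose slot moves is at most $10\log_2(2n)\le n/(2W)$. Whether $a$ moves depends only on $x_a$. The Chernoff bounds therefore show that, except with probability $2We^{-\lambda/16}$:

(i) Every window contains at most $2n/W$ of the $x$-values and at least $n/(4W)$ of the $y$-values.

**Relations among slots that are not heavy.** For $T\in\mathcal T$, let $Z_T$ count the relations whose two slots are not heavy for $T$ and have their $x$-values in $T$. Write $\mu=\mu(T)$. We use a standard moment argument, as in Janson et al. (2004).

Condition on the $x$-values of at most $2\lambda$ specified non-heavy slots lying in $T$. Relations that contain zero, one or two of these slots contribute at most $\mu$, $2\lambda\mu$ and $2\lambda^2$, respectively, to the conditional expectation of $Z_T$. Expanding $Z_T^\lambda$ one factor at a time gives
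$$\mathbb E Z_T^\lambda\le(\mu+2\lambda\mu+2\lambda^2)^\lambda.$$
By Markov's inequality, except with probability $2We^{-\lambda}$:

(ii) Every $T\in\mathcal T$ has $Z_T\le 9\lambda\mu(T)+6\lambda^2$.

The two failure probabilities sum to less than 1. Fix an outcome satisfying (i) and (ii).

**From time to position.** Let $I=\{p,\dots,q\}$. Let $S$ be the smallest union of consecutive windows containing the $y$-values of these slots. Every slot whose $y$-value is in an interior window of $S$ belongs to $I$. By (i),
$$|S|\le\frac{4|I|}{n}+\frac2W\le\frac{4(|I|+\lambda)}{n}.$$
Choose a dyadic interval $D$ meeting $S$ with $|S|\le|D|<2|S|$. Put $T=5D\cap[0,1)=[\alpha,\beta)$. Then $S\subseteq3D$ and $|T|\le10|S|$.

We claim that $m(I)\le Z_T$. Let $a\sim b$ both lie in $I$.

- If $a$ did not move, then $x_a=y_a\in T$. Also $a$ is not heavy for $T$, since otherwise it would have moved.
- If $a$ moved, then $y_a$ is the midpoint of $J_a$ and $y_b\notin J_a$. So $|J_a|/2\le|y_a-y_b|<|D|$, which gives $J_a\subseteq T$. Again $x_a\in T$ and $a$ is not heavy for $T$.

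The same holds for $b$, which proves the claim.

Each slot $a\le q$ has $y_a<\beta$, and hence $x_a<2\beta$ whether or not it moved. By (i), $q\le4n\beta$. Symmetrically, $n-p+1\le4n(1-\alpha)$. Therefore
$$\mu(T)=O\!\left(\frac{m(|I|+\lambda)^2}{q(n-p+1)}\right)=O\big(\lambda^2d\,|I|\,\theta(I)\big),$$
where we used $q(n-p+1)\ge n\sigma(I)/2$. Together with (ii), this proves the theorem. ∎

## D Proof of Theorem 3

Throughout, $C_0$ is large enough for $\ell$ to exceed the numerical constants that appear, the factor $C\log^3(2n)$ in Theorem 2, and the right side of (2). We imagine that the whole table $\hat\Delta$ is drawn before the items are randomly renamed.

For a node $X$, let $H_X$ be the interval of positions it would occupy if all leaves were listed from left to right. Write
$$\sigma(X)=\sigma(H_X)=\min\{|\mathrm{Pre}(X)|,|\mathrm{Suf}(X)|\},\qquad\theta(X)=\theta(H_X),\qquad\phi(X)=d\,|X|\,\theta(X).$$
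These quantities are used only in the analysis. A *top segment* of $X$ consists of its best $r$ items under $\succ$, for some $r$. *Bottom segments* are defined likewise.

### D.1 The Good Event

Define three events.

- $\mathcal E_1$: $|\hat\Delta_{ij}-\Delta_{ij}|<\eta$ for all $i,j$.
- $\mathcal E_2$: the tree has depth at most $h=31L$.
- $\mathcal E_3$: for every node $X$, every set $A$ that is $X$, $\mathrm{Pre}(X)$, $\mathrm{Suf}(X)$ or a top or bottom segment of $X$, and every real $t\in[0,n]$,
$$\frac{t|A|}{2n}-\ell<|A\cap[t]|\le\frac{2t|A|}{n}+\ell.\tag{4}$$

**Lemma 3.** *All three events hold with probability at least $1-3\delta/4$.*

*Proof.* By Hoeffding's inequality, $\mathcal E_1$ fails with probability at most $n^2e^{-2L}\le\delta/4$. Fix a table satisfying $\mathcal E_1$.

For $\mathcal E_2$, continue splitting the small non-flat nodes as well; this only increases the depth. Given the identities of the pivots above a non-flat node $X$, its own pivot is uniform in $X$. All of $X^+$ is above the pivot under $\succ$, and all of $X^-$ is below it. So with probability at least $1/2$, both have size at most $3|X|/4$.

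The path of a fixed item contains at most $3L$ such shrinking steps. By Hoeffding's inequality, it continues for more than $30L$ steps with probability at most $2e^{-9L}$. A union bound over the items gives failure probability at most $\delta/4$.

For $\mathcal E_3$, consider all sequences of at most $h$ pairs (item, sign). Each sequence determines a possible node, its sets Pre and Suf, and its segments. This gives a family of $e^{O(L^2)}$ sets that does not depend on the renaming. For a fixed set $A$ and integer $t$, the count $|A\cap[t]|$ is hypergeometric. So (4), with $\ell-1$ in place of $\ell$, fails with probability at most $2e^{-(\ell-1)/4}$.

A union bound gives failure probability at most $\delta/4$, and rounding extends (4) to real $t$. Under $\mathcal E_2$, the family contains every set named in $\mathcal E_3$. ∎

From now on assume all three events. We record three consequences of (4). First, for $1\le r\le|A|$,
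$$\text{the $r$-th member of $A$ is at most }\ \frac{2(r+\ell)n}{|A|}\le\frac{4r\ell n}{|A|}.\tag{5}$$
Second,
$$\nu(X)\ge2\ell\quad\Longrightarrow\quad\frac{n\,\nu(X)}{4s}\le|X|\le\frac{3n\,\nu(X)}{s}.\tag{6}$$
Third, since $s=\ell^5\sqrt m$, a large node has $|X|\ge n/\sqrt m$, while a small node has $|X|\le2(\ell^6+\ell)n/s$. Using $\sigma(X)\le n$, we get
$$X\text{ large}\ \Longrightarrow\ \phi(X)\ge1,\qquad\quad X\text{ small}\ \Longrightarrow\ |X|\le\frac{4\ell n}{\sqrt m}.\tag{7}$$

### D.2 Two Consequences of SST

Call $(i,j)$ *strong* if $\Delta_{ij}\ge\epsilon$. A list of items is *safe* if $i$ precedes $j$ for every strong pair $(i,j)$ in it. Filling slots in increasing order from a safe list violates no relation among those slots.

Ordering a set directly is possible, because $\hat\Delta_{ij}\ge\eta$ implies $i\succ j$. The resulting list is safe. This settles the case $s\ge n$, which uses at most $n^2\le M$ tests.

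**Lemma 4.** *Let $X$ be an internal node with pivot $z$.*

*(a) If $(i,j)$ is a strong pair in $X$, then the child containing $i$ is not to the right of the child containing $j$.*

*(b) If $R\subseteq X^0$ and $(u,v)$ is a witness in $X^0$, then ordering $R$ by $(u,v)$ is well defined and gives a safe list.*

*Proof.* (a) If $j\in X^+$, then $j\succ z$. By (1), $\Delta_{iz}\ge\Delta_{ij}\ge\epsilon$, so $i\in X^+$. Symmetrically, $i\in X^-$ implies $j\in X^-$.

(b) Every $i\in X^0$ has $|\Delta_{iz}|<2\eta$. Hence, for $i,j\in X^0$,
$$\Delta_{ij}\ge2\eta\quad\Longrightarrow\quad i\succ z\succ j.\tag{8}$$
Indeed, by (1), $z\succeq i$ would give $\Delta_{zj}\ge2\eta$, and $j\succeq z$ would give $\Delta_{iz}\ge2\eta$.

By (8), the front group lies above $z$ and the back group lies below $z$. So the two groups are disjoint.

Let $(i,j)$ be a strong pair in $R$. By (8), $i$ is not in the back group and $j$ is not in the front group. If $j\succeq v$, then $\Delta_{iv}\ge\epsilon$, so $i$ is in the front group. If $v\succ j$, then $\Delta_{uj}\ge\Delta_{uv}>6\eta$, so $j$ is in the back group. In both cases $i$ precedes $j$. ∎

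### D.3 The First Two Rounds

**Lemma 5.**

*(a) If $i$ belongs to a node $X$ and $i\le M|X|/(4\ell n)$, then $w(i)\le2i\,\sigma(X)/n+\ell$.*

*(b) Every internal node $X$ has $g_X\ge\min\{n,\ M\theta(X)/(9\ell)\}$.*

*(c) Each of the first two rounds uses at most $\ell^2M$ tests.*

*Proof.* (a) By (5), the pivots of the ancestors of $X$ are at most $4\ell n/|X|$. So $Y(i)$ is $X$ or a descendant of $X$. Then $\mathrm{Pre}(Y(i))\subseteq\mathrm{Pre}(X)$ and $\mathrm{Suf}(Y(i))\subseteq\mathrm{Suf}(X)$, and (4) gives the bound.

(b) All pivots lie in $[s]$ and $s^2=M$, so $Y(z_X)$ is a descendant of $X$. The bound in (a) therefore holds for $i=z_X$. Since $z_X\le4\ell n/|X|$,
$$w(z_X)\le\frac{8\ell}{\theta(X)}+\ell\le\frac{9\ell}{\theta(X)}.$$
The same applies to each ancestor, whose value of $\theta$ is at least $\theta(X)$.

(c) Round 1 uses at most $\sum_iM/i\le\ell M$ tests.

For round 2, fix $r\ge1$ and $t\in\{\frac12,1,2,4,\dots\}$ with $t<n$. Consider the items $i\in(t,2t]$ with $|\mathrm{Pre}(Y(i))\cap[i]|\le r$. Their sets $\mathrm{Pre}(Y(i))$ are nested. The largest one, $A$, contains all these items and satisfies $|A\cap[t]|\le r$.

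By (4), $t|A|/n<2(r+\ell)$. Applying (4) at $\min\{2t,n\}$ shows that there are at most $8(r+\ell)+\ell\le17r\ell$ such items. The same holds for Suf, and there are at most $L$ values of $t$. Thus
$$|\{i:w(i)\le r\}|\le34\,r\ell L.$$
Grouping the values $w(i)$ by powers of two gives $\sum_i1/w(i)\le68\ell L^2\le\ell^2$. ∎

### D.4 Every Node Has Enough Known Items

**Lemma 6.** *If $I_Y\neq\emptyset$, then*
$$|I_Y|\le16|Y|\qquad\text{and}\qquad\sigma(Y)/2\le\sigma(I_Y)\le2\sigma(Y).$$
*If $Y$ is also large, then $m(I_Y)\le\ell^2\phi(Y)$.*

*Proof.* If $Y$ is the root or has a complete parent, then $I_Y=H_Y$ and the two displayed claims are immediate.

Otherwise let $B$ be the highest incomplete ancestor of $Y$, so that $I_B=H_B$. By Lemma 5(b), $\theta(B)<9\ell n/M\le1/2$. Every nonempty subinterval of $H_B$ therefore has $\sigma$-value between $\sigma(B)-|B|\ge\sigma(B)/2$ and $\sigma(B)$. Both $I_Y$ and $H_Y$ are such subintervals. This proves the claim about $\sigma$.

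Put $\rho(X)=|I_X|/\nu(X)$. By (6), $\rho(B)\le3n/s$. Consider a step from $X$ to its child $X'$ on the path from $B$ to $Y$. The children excluded from the sharing account for at most a $2/\ell$ fraction of $\nu(X)$, and $\nu(X')\ge\nu(X)/\ell\ge\ell^5$. Hence
$$\rho(X')\le\frac{\rho(X)}{1-2/\ell}+\ell^{-5}.$$
There are at most $h\le\ell/100$ steps, and $n/s\ge1$. So $\rho(Y)\le4n/s$, and (6) gives $|I_Y|\le16|Y|$.

Finally, Theorem 2 gives $m(I_Y)\le\ell\,(512\,\phi(Y)+1)$. For large $Y$ this is at most $\ell^2\phi(Y)$, by (7). ∎

**Lemma 7.** *Every node $Y$ satisfies $|O_Y|\le|K_Y|$.*

*Proof.* Equality holds at the root and at children of complete nodes. The claim is trivial if $I_Y$ is empty.

In the remaining case the parent $X$ is incomplete and $\nu(Y)\ge\nu(X)/\ell$. By (6), $|Y|\ge|X|/(12\ell)$. By (4) and Lemma 5(b),
$$|K_Y|>\frac{g_X|Y|}{2n}-\ell\ \ge\ \frac{M\theta(X)|X|}{216\,\ell^2n}-\ell\ =\ \frac{\ell^8\phi(X)}{216}-\ell\ \ge\ 2\ell^2\phi(X).$$
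The last step uses $\phi(X)\ge1$. On the other hand, Lemma 6 gives $|O_Y|\le2m(I_X)\le2\ell^2\phi(X)$. ∎

In particular, $R_Y$ exists for every leaf $Y$, and it consists of the first $N_Y$ members of $Y$ itself.

### D.5 One Round Finishes Every Leaf

**Lemma 8.** *Let $Y$ be a large leaf with nonempty core. With probability at least $1-2^{-L}$ over its random bijections, Algorithm 1 fills the core without violating a relation.*

*Proof.* A large leaf is flat. If the algorithm uses a witness, Lemma 4(b) shows that no relation is violated. If it uses a passing bijection, then $\Delta_{f(b)f(a)}<10\eta=\epsilon$ for every relation $a>_Qb$ of the core. It remains to show that one of these options is available.

Write $R=R_Y$, $N=N_Y\ge2$ and $m'=m(I_Y)\ge1$. Call $(i,j)$ *clear* if $\Delta_{ij}\ge8\eta$. Every clear pair is a witness, and every pair that is not clear has $\hat\Delta_{ij}<9\eta$.

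**Case 1: $R$ contains at most $N^2/(4m')$ clear pairs.** Under a random bijection, each pair $(f(b),f(a))$ is uniform among the $N(N-1)\ge N^2/2$ ordered pairs. By a union bound over the $m'$ relations, the bijection passes with probability at least $1/2$. All $L$ draws fail with probability at most $2^{-L}$.

**Case 2: $R$ contains more than $N^2/(4m')$ clear pairs.** We first find a clear pair whose names have a small product.

Let $b_r$ be the number of clear pairs in $R$ won by the $r$-th best item of $R$. Since $\sum_rb_r>N^2/(4m')$, some $r$ satisfies
$$r\,b_r\ge\frac{N^2}{4m'(1+\ln n)}\ge\frac{N^2}{\ell m'}.$$
Let $A$ be the top segment of $Y$ ending at the $r$-th best item of $R$. Let $A'$ be the bottom segment of $Y$ starting at the $b_r$-th worst item of $R$. By (1), every pair in $A\times A'$ is clear.

Let $t$ be the last member of $R$. Then $R=Y\cap[t]$, and (5) gives $t\le4N\ell n/|Y|$. Also $|A\cap[t]|=r$ and $|A'\cap[t]|=b_r$.

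Let $u$ and $v$ be the first members of $A$ and $A'$. Both belong to $R$. We claim that $u\le16\ell t/r$. If $r<2\ell$, this follows from $u\le t$. Otherwise (4) gives $|A|\ge rn/(4t)$, and the claim follows from (5). In the same way $v\le16\ell t/b_r$.

Lemma 6 gives $m'\le\ell^2d|Y|^2/\sigma(Y)$. Therefore
$$uv\ \le\ \frac{256\,\ell^2t^2}{r\,b_r}\ \le\ \frac{4096\,\ell^5n^2m'}{|Y|^2}\ \le\ \frac{4096\,\ell^7mn}{\sigma(Y)}\ \le\ \frac{Mn}{\ell^2\sigma(Y)}.\tag{9}$$
Put $i=\min\{u,v\}$ and $j=\max\{u,v\}$.

*Case 2a: $i\le M|Y|/(4\ell n)$.* By Lemma 5(a) and (9),
$$w(i)\,j\le\frac{2M}{\ell^2}+\ell n\le M.$$
So the witness $(u,v)$ was tested by the end of round 2. Step 2(a) of the algorithm then tests both items of some witness against all of $R$.

*Case 2b: $i>M|Y|/(4\ell n)$.* Now (9) gives $j\le n^2/(\sigma(Y)|Y|)$. By (4) and Lemma 6,
$$|Y\cap[j]|\le\frac{2n}{\sigma(Y)}+\ell\le\frac{4n}{\sigma(I_Y)}+\ell.$$
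So step 2(b) of the algorithm tests both $u$ and $v$ against all of $R$. ∎

### D.6 Completing the Proof

*Proof of Theorem 3.*

**Rounds and Query Complexity.** The algorithm has three rounds, and Lemma 5(c) bounds the first two. For round 3, note that the intervals of the leaves are disjoint. There are at most $3s$ leaves, since internal nodes have distinct pivots in $[s]$.

By (7) and Lemma 6, a small leaf has $|I_Y|\le\kappa:=64\ell n/\sqrt m$. Also $N_Y\le\min\{|I_Y|,2m(I_Y)\}$. By Theorem 2 and (2), the number of tests for small leaves is at most
$$\sum_YN_Y^2\le2\kappa\sum_Ym(I_Y)\le2\kappa\ell\,(d\kappa\ell+3s)=O(\ell^7n).$$

Over all large leaves, step 2(a) uses at most $2n$ tests and step 2(c) uses at most $Lm$. By (2), step 2(b) uses at most
$$\sum_Y|I_Y|\left(\ell+1+\frac{4n}{\sigma(I_Y)}\right)=O(\ell n).$$

Since $n\le2m$, round 3 uses at most $M$ tests. Thus the cap of $\ell^2M$ tests per round is never exceeded on the good event. On every run, the cap limits the number of comparisons to
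$$3\ell^2M\lceil L/\eta^2\rceil=O(m\epsilon^{-2}L^{37}).$$

**Correctness.** The cores of small leaves are filled from safe lists. By Lemma 8, the cores of all large leaves are filled without a violation, except with probability $n2^{-L}\le\delta/4$.

For a child $Y$ of $X$, the definitions give $O_Y\subseteq O_X$ and $K_Y\subseteq K_X$. When step 4 reaches $X$, the only items of $X$ in use are those already placed in slots of $O_X$. By Lemma 7, enough unused items of $K_X$ remain to fill the other slots of $O_X$. So the algorithm outputs a bijection $f$ with $f(O_X)\subseteq X$ for every node $X$.

Take a relation $a>_Qb$, and let $X$ be the deepest node with $a,b\in I_X$. If $X$ is a leaf, both slots belong to its core, and the relation is not violated.

Otherwise $a\in I_Y$ and $b\in I_{Y'}$ for distinct children $Y,Y'$ of $X$. Since $a<b$, the child $Y$ is to the left of $Y'$. The two slots are comparable and both lie in $I_X$, so $a\in O_Y$ and $b\in O_{Y'}$. Hence $f(a)\in Y$ and $f(b)\in Y'$. By Lemma 4(a), the pair $(f(b),f(a))$ is not strong. That is, $\Delta_{f(a)f(b)}>-\epsilon$.

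Together with Lemma 3, this shows that $f$ is $\epsilon$-valid with probability at least $1-\delta$. ∎
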